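# How Many Choices Reveal What Subjects Believe?

Claude

*Autonomous unpublished manuscript*

### Five Are Necessary and Sufficient in the Structural Logit Model

**Abstract.** We study what binary choices reveal about beliefs in the structural logit model of Mu, Rawat, Rust, Zhang and Zhong (2025). Those authors identify four of the model's five parameters for a single decision rule, assuming that there is no noise in beliefs. We allow noise in both beliefs and choices, and we let all five parameters vary across subjects. Their joint distribution is arbitrary, except that subjects must respond to their information and decision noise must be bounded away from zero. Five choices per subject identify this distribution, and four do not. If the weights on the sample and the prior are known to have a positive sum, four choices suffice and three do not. For a single decision rule, any open set of experimental conditions identifies all five parameters. Six conditions available in the El-Gamal and Grether designs identify almost every parameter vector.

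## 1 Introduction

We ask how many binary choices an experimenter needs from each subject in order to learn how a population forms its beliefs. In the experiments of El-Gamal and Grether (1995, 1999), a subject sees a sample from one of two bingo cages and names the cage that she thinks produced it. She may depart from Bayes Rule for three reasons. She may weight the prior and the sample incorrectly, make a random error in combining them, or fail to act on her own belief.

The *structural logit model* of Mu, Rawat, Rust, Zhang and Zhong (2025), henceforth MRRZZ, includes all three. It has belief coefficients $(\beta_0,\beta_1,\beta_2)$, a scale $\eta$ for calculational errors, and a scale $\sigma$ for decision noise. Their identification theorem (their Lemma 2) shows that one subject's decision rule determines $(\beta,\sigma)$ when $\sigma>0$ and $\eta=0$. The proof sends the log prior odds to infinity.

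Two questions remain. MRRZZ leave open whether binary responses can separate the two kinds of noise (their section 3.1). Their empirical work also estimates a *distribution* of parameters from short panels (their section 3.2), whereas their theorem requires an individual's entire decision rule.

Our main result answers both questions. With the range of experimental conditions that MRRZZ assume, five choices per subject identify the joint distribution of all five parameters. We need no bound on the number of types, no independence among parameters and no moment conditions on $\beta$ or $\eta$. The number five is exact: we construct two different populations that no four-trial experiment can distinguish.

The result relates to two literatures. The first concerns random coefficients in discrete choice. Ichimura and Thompson (1998) and Gautier and Kitamura (2013) identify the distribution of an index whose scale is normalized. Fox, Kim, Ryan and Bajari (2012) identify the random coefficients logit, where the link function is known. Gaillac and Gautier (2021) study how restrictions on the distribution compensate for limited variation in the regressors. In our problem the scale of the index measures the strength of beliefs, and the link itself has two subject-specific parameters.

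The second literature concerns mixtures with repeated observations. Teicher (1960) showed that one observation does not identify a normal mixture over both mean and variance. Allman, Matias and Rhodes (2009), Vandermeulen and Scott (2019) and Wei and Nguyen (2022) study finite mixtures. In particular, Vandermeulen and Scott show that $2K-1$ observations are sufficient, and in general necessary, for $K$ arbitrary types. Our threshold does not grow with the number of types and covers a continuum of them.

Our proofs use complex singularities, an idea applied to the identification of neural networks by Fefferman (1994) and Vlačić and Bölcskei (2021). Here the relevant poles belong to a Fourier transform, and infinitely many types can cancel one another's poles.

Section 2 describes the model. Section 3 states and explains the results, and section 4 concludes. Proofs are in the appendices.

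## 2 Structural Model of Subject Responses

A trial is summarized by $x=(\mathrm{LLR},\mathrm{LPR})\in\mathbb R^2$, the log-likelihood ratio and log prior odds in favor of cage A. Let $\Lambda(t)=1/(1+e^{-t})$ and $Z\sim N(0,1)$. A subject of type $\theta=(\beta_0,\beta_1,\beta_2,\sigma,\eta)$ has subjective posterior

$$
\Pi_s=\Lambda(\beta_0+\beta_1\mathrm{LLR}+\beta_2\mathrm{LPR}+\eta Z).
$$

With the reward for a correct answer normalized to 1, she chooses A with probability

$$
P_\theta(x)=E\,\Lambda\big((2\Pi_s-1)/\sigma\big). \tag{1}
$$

The parameter space is

$$
\Theta=\{\theta:\ \sigma>0,\ \eta\ge0,\ (\beta_1,\beta_2)\ne(0,0)\}.
$$

Both exclusions are needed even for one subject. MRRZZ show that the scale of $\beta$ is not identified when $\sigma=0$. When $\beta_1=\beta_2=0$ the decision rule is a single number, so their lemma also implicitly excludes this case.

Types are drawn from a distribution $\mu$, independently of the trials that subjects face. As in the likelihood of MRRZZ, shocks are independent across trials given the type. Writing $y_t=1$ for a choice of A, the distribution of $T$ choices is

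$$
L_\mu(y\mid x_1,\dots,x_T)=\int\prod_{t=1}^T P_\theta(x_t)^{y_t}[1-P_\theta(x_t)]^{1-y_t}\,d\mu(\theta). \tag{2}
$$

**Definition 1 (Populations).** $\mathcal M$ is the set of Borel probability measures $\mu$ on $\Theta$ such that $\mu\{\sigma\ge\underline\sigma\}=1$ for some $\underline\sigma>0$. The bound may depend on $\mu$ and need not be known. $\mathcal M_+$ consists of the members of $\mathcal M$ with $\beta_1+\beta_2>0$ almost surely.

**Definition 2 (Identification).** $T$ choices *identify* a class of populations if no two distinct members give the same value of (2) for all $y\in\{0,1\}^T$ and all $x_1,\dots,x_T\in\mathbb R^2$.

Since (2) is continuous in the trials, a dense set of trials carries the same information.

## 3 Identification of Beliefs

### 3.1 Unobserved Subject Heterogeneity

**Theorem 1 (The number of choices needed for identification).**

*(a) $T$ choices identify $\mathcal M$ if and only if $T\ge5$.*

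*(b) $T$ choices identify $\mathcal M_+$ if and only if $T\ge4$.*

The proof is in Appendices A to C. The following outline explains the count.

Take a Fourier transform in each trial, with frequencies $\omega_1,\dots,\omega_T$. The line spanned by $(\beta_1,\beta_2)$ can be read from the support of the transform. The bias and the calculational noise enter only through $\sum\omega_t$ and $\sum\omega_t^2$, and holding these fixed uses two degrees of freedom.

With four trials, two degrees of freedom remain. One locates poles that reveal the scale of beliefs, and the other measures a decay rate that reveals $\sigma$. With three trials only one remains, and infinitely many types can be arranged so that all their poles cancel.

Finally, replacing $\beta$ by $-\beta$ changes the sign of $2P_\theta-1$. Moments of even order therefore see the sum of the masses at these two types, and moments of odd order see the difference. Without a sign restriction we need an order of each parity that is at least four. This accounts for the fifth choice.

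Extreme priors are unnecessary when the weights on the sample and the prior are bounded.

**Corollary 1 (Local variation).** *Let $O\subset\mathbb R^2$ be nonempty and open. Among populations with bounded $(\beta_1,\beta_2)$, the sufficiency statements of Theorem 1 hold with all trials restricted to $O$. In particular, if $\theta,\theta'\in\Theta$ and $P_\theta=P_{\theta'}$ on $O$, then $\theta=\theta'$.*

Lemma 2 of MRRZZ is the case of the last statement in which $O=\mathbb R^2$ and $\eta=\eta'=0$.

### 3.2 Finite Experimental Designs

MRRZZ posed their question about the two kinds of noise for the El-Gamal and Grether experiments, which have finitely many conditions. For a single decision rule we have the following answer.

**Theorem 2 (Six conditions).** *Fix a design containing four distinct values of LLR at one prior and two distinct values at another. For Lebesgue almost every $\theta\in\Theta$, no other member of $\Theta$ has the same choice probabilities on this design.*

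The proof is in Appendix D. The California design has seven possible values of LLR at each of three priors, so it qualifies. So do both Wisconsin designs.

## 4 Conclusion

In the structural logit model, binary choices separate biased updating, calculational errors and decision noise. They do so even when all three vary jointly across subjects, and exactly five choices per subject are required to guarantee it.

These results concern identification and give no rate of estimation, so the weak identification documented by MRRZZ can still matter in samples. The populations that prove our lower bounds have unbounded belief coefficients, and narrower classes may need fewer choices. We have not determined whether the uniform lower bound on $\sigma$ can be removed.

## Appendix A: Proof of Theorem 1 and Corollary 1

Throughout, $C$ denotes a finite constant that may change from line to line.

### A.1 The Fourier transform of a decision rule

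Let $U=\{(\cos\vartheta,\sin\vartheta):-\pi/4\le\vartheta<3\pi/4\}$. Every $\theta\in\Theta$ has a unique representation

$$
(\beta_1,\beta_2)=\frac{2\varsigma u}{\tau},\qquad \beta_0=-\frac{2\varsigma m}{\tau},\qquad \eta=\frac{2\sqrt v}{\tau},\qquad \sigma=\frac1{2k},
$$

with $\varsigma=\pm1$, $u\in U$ and $(m,v,k,\tau)\in\Omega:=\mathbb R\times[0,\infty)\times(0,\infty)^2$. Put $h_k(t)=\tanh(k\tanh t)$. Then (1) becomes

$$
f_\theta(x):=2P_\theta(x)-1=\varsigma\,g(u\cdot x),\qquad g(t)=E\,h_k\Big(\frac{t-m+\sqrt v Z}{\tau}\Big).
$$

Knowing (2) is equivalent to knowing $\int\prod_{t=1}^n f_\theta(x_t)\,d\mu$ for all $n\le T$. The Fourier transform of $g'$ is

$$
\phi(\omega)=e^{im\omega-v\omega^2/2}\,G_k(\tau\omega),\qquad G_k(\omega)=\int e^{i\omega t}h_k'(t)\,dt .
$$

For real $\omega$ we have $|\phi(\omega)|\le\phi(0)=2\tanh k$.

For $j\ge0$ define

$$
c_j=\pi(j+\tfrac12),\qquad \rho_j=\frac{2k}{k^2+c_j^2},\qquad \alpha_j=\arctan\frac{k}{c_j},\qquad \gamma_j(k)=\frac\pi2-\alpha_j .
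$$

The number $\gamma_j(k)\in(0,\pi/2)$ is strictly increasing in $j$ and strictly decreasing in $k$.

**Lemma 1.** *We have*

$$
G_k(\omega)=\frac{\pi\omega}{\sinh(\pi\omega/2)}\,J_k(\omega),\qquad J_k(\omega)=\sum_{j\ge0}\rho_j\cosh(\alpha_j\omega).
$$

*Thus $G_k$ is even and meromorphic. Its only possible poles are simple and lie at $2in$ for nonzero integers $n$, with residues $4in(-1)^nJ_k(2in)$. Here $|J_k(2in)|\le1$ and $J_k(2i)>0$. With an absolute constant $C$,*

$$
|G_k(\omega)|\le C|\omega|\Big(1+\frac1{\operatorname{dist}(\omega,2i\mathbb Z)}\Big)e^{-\gamma_0|\operatorname{Re}\omega|}, \tag{3}
$$

$$
\Big|\frac{G_k(\omega)}{\pi\omega}-\rho_0e^{-\gamma_0\omega}\Big|\le Ce^{-\gamma_1\operatorname{Re}\omega}\qquad(\operatorname{Re}\omega\ge1). \tag{4}
$$

*Proof.* The expansion $\tanh w=\sum_j2w/(w^2+c_j^2)$ gives $\sum_j\rho_j=\tanh k$ and

$$
h_k(t)=\tfrac12\sum_j\rho_j\,[\tanh(t+i\alpha_j)+\tanh(t-i\alpha_j)]. \tag{5}
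$$

For $|\alpha|<\pi/2$, the transform of $\operatorname{sech}^2(t+i\alpha)$ is $e^{\alpha\omega}\pi\omega/\sinh(\pi\omega/2)$. This gives the formula for $G_k$ and its residues. Next,

$$
J_k(2i)=\sum_j\frac{2k(c_j^2-k^2)}{(c_j^2+k^2)^2}=k\operatorname{sech}^2k>0.
$$

Finally, for $\operatorname{Re}\omega\ge0$,

$$
G_k(\omega)=\pi\omega\sum_j\rho_j\frac{e^{-\gamma_j\omega}+e^{-(\pi-\gamma_j)\omega}}{1-e^{-\pi\omega}},
$$

and $|1-e^{-\pi\omega}|\ge C^{-1}\min\{1,\operatorname{dist}(\omega,2i\mathbb Z)\}$. Both bounds follow. ∎

### A.2 Reduction to two lemmas

The next two lemmas are proved in Appendices B and C.

**Lemma 2 (Four factors determine a measure).** *Let $\Delta$ be a finite signed measure on $\Omega$ under which $k$ is bounded above. If $\int\prod_{t=1}^4\phi(\omega_t)\,d\Delta=0$ for all $\omega\in\mathbb R^4$, then $\Delta=0$.*

**Lemma 3 (Three factors do not).** *There is a nonzero finite complex measure $\Delta$ on $\Omega$, carried by at most five values of $k$, such that $\int\prod_{t=1}^n\phi(\omega_t)\,d\Delta=0$ for $n=0,1,2,3$ and all $\omega\in\mathbb R^n$.*

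**Sufficiency in Theorem 1.** Let $\Delta=\mu-\mu'$, where $\mu$ and $\mu'$ give the same distribution of $T$ choices. Let $\psi$ be a Schwartz function on $\mathbb R^2$ whose transform $\hat\psi(\xi)=\int e^{-i\xi\cdot x}\psi(x)\,dx$ has compact support avoiding 0. Fourier inversion gives

$$
\int f_\theta(x)\psi(x)\,dx=\frac{i\varsigma}{2\pi}\int\frac{\phi(\omega)}{\omega}\,\hat\psi(\omega u)\,d\omega .
$$

Fix $1\le n\le T$, and integrate the identity $\int\prod_{t\le n}f_\theta(x_t)\,d\Delta=0$ against products of such test functions. It follows that the image of the measure

$$
\varsigma^n\prod_{t\le n}\frac{\phi(\omega_t)}{\omega_t}\;d\omega\,d\Delta
$$

under $(\theta,\omega)\mapsto(\omega_1u,\dots,\omega_nu)$ is zero as a Radon measure on $(\mathbb R^2\setminus\{0\})^n$.

The image point determines $u$ and $\omega$ measurably. Hence, for every Borel set $B\subset U$,

$$
\int\prod_{t\le n}\phi(\omega_t)\,d\Delta_{B,n}=0,
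$$

where $\Delta_{B,n}$ is the marginal on $\Omega$ of $1\{u\in B\}\varsigma^n\Delta$. This holds for almost every $\omega$, and then for every $\omega$ by continuity.

If $T\ge4$, Lemma 2 gives $\Delta_{B,4}=0$. In $\mathcal M_+$ we have $\varsigma=1$, so $\Delta=0$.

If $T\ge5$, also take $n=5$ and $\omega_5=0$. Lemma 2 applied to $(\tanh k)\Delta_{B,5}$ gives $\Delta_{B,5}=0$. The measures $(\Delta_{B,4}\pm\Delta_{B,5})/2$ are the marginals of $\Delta$ restricted to $\{u\in B,\ \varsigma=\pm1\}$. Thus $\Delta=0$ in $\mathcal M$ as well.

**Necessity in Theorem 1.** Take $\Delta$ from Lemma 3. Fourier uniqueness and the identity $g(t)=\frac12\int\operatorname{sign}(t-t')g'(t')\,dt'$ give

$$
\int\prod_{j=1}^n g(t_j)\,d\Delta=0\qquad(0\le n\le3).
$$

The integrands are real, so we may replace $\Delta$ by its real or imaginary part, choosing one that is nonzero.

Regard $\Delta$ as a measure on $\Theta$ by setting $u=(1,1)/\sqrt2$ and $\varsigma=1$. Its positive and negative parts have the same mass. After normalization they are distinct members of $\mathcal M_+$ with the same distribution of three choices.

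Now let $\check\Delta$ be the same measure placed at $\varsigma=-1$. The nonzero measure $\Delta-\check\Delta$ annihilates products of $f_\theta$ of orders 0, 2 and 4 by symmetry. It annihilates those of orders 1 and 3 by construction. Its normalized positive and negative parts are distinct members of $\mathcal M$ with the same distribution of four choices. ∎

**Proof of Corollary 1.** By (5), the functions $h_k$ with $k\le\bar k$ are holomorphic and uniformly bounded on $|\operatorname{Im}t|<\gamma_0(\bar k)/2$. When $(\beta_1,\beta_2)$ is bounded, (2) is therefore real analytic on $(\mathbb R^2)^T$ and is determined by its values on $O^T$. Apply Theorem 1. The last statement is the case of two point masses. ∎

## Appendix B: Proof of Lemma 2

Suppose $\Delta\ne0$, and let $k^*$ be the essential supremum of $k$ under $|\Delta|$. Put

$$
\gamma^*=\gamma_0(k^*),\qquad \delta=\min\Big\{\gamma^*,\frac{\gamma_1(k^*)-\gamma^*}{4}\Big\},\qquad I=\{k\le k^*:\gamma_0(k)<\gamma^*+\delta\}.
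$$

The set $I$ is an interval of positive length ending at $k^*$. We obtain a contradiction by showing that $\Delta$ vanishes on $\{k\in I\}$.

**Step 1. Hold the Gaussian factor fixed.** Fix $s\in\mathbb R$ and $W>0$. Let $p$ be any real number that is sufficiently large given $s$ and $W$. Let $\lambda$ be the $(k,\tau)$-marginal of $e^{ims-vp/2}\Delta$. With $\zeta=e^{2\pi i/3}$, define for $t=0,1,2$

$$
\omega_t(w,z)=\frac{s-w}3+\zeta^tz+\zeta^{-t}\frac{r(w)}z,\qquad r(w)=\frac{p-w^2-(s-w)^2/3}{6}.
$$

The four numbers $w,\omega_0,\omega_1,\omega_2$ have sum $s$ and sum of squares $p$.

Let $|w|<W$ and $z\in\mathcal S:=\{|z|>1,\ |\arg z|<\pi/12\}$. Then $\omega_t=\zeta^tz+\zeta^{-t}p/(6z)+O(1)$, uniformly in $p$, $w$ and $z$. The main term has real part

$$
\Big(|z|+\frac p{6|z|}\Big)\cos\Big(\arg z+\frac{2\pi t}3\Big),
$$

and the cosine exceeds $1/4$ in absolute value. So for large $p$ we have $|\operatorname{Re}\omega_t|\ge\max\{1,|\omega_t|/5\}$. By (3), the product

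$$
Q(w,z;k,\tau)=\prod_{t=0}^2G_k(\tau\omega_t(w,z))
$$

is holomorphic in $(w,z)$ and satisfies $|Q|\le Ce^{-\gamma^*\tau}$ for $k\le k^*$. Hence

$$
\Phi(w,z)=\int G_k(\tau w)\,Q(w,z;k,\tau)\,d\lambda
$$

is holomorphic for $|w|<W$, $\operatorname{Re}w\ne0$ and $z\in\mathcal S$.

When $w$ is real and $|z|^2=r(w)$, all four frequencies are real, so $\Phi=0$ by hypothesis. The identity theorem, applied first in $z$ and then in $w$ on each half-disc, gives $\Phi\equiv0$.

**Step 2. Take residues in $w$.** By (3), the area integral of $|G_k(\tau w)|$ over $|w|<W$ is at most $C(1+\tau)$. Multiply $\Phi$ by the $\bar\partial$ derivative of a smooth function compactly supported in the upper half-disc, and integrate in $w$. The bound on $Q$ justifies Fubini's theorem. For each $(k,\tau)$, the Cauchy–Pompeiu formula turns the integral into a sum of residues.

The residue of $G_k(\tau w)$ at $w=iy$, where $y=2n/\tau$, is $2iy(-1)^nJ_k(2in)$. Absorbing $2iy$ into the test function, we obtain

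$$
\int\sum_{n\ge1}\psi(2n/\tau)\,(-1)^nJ_k(2in)\,Q(2in/\tau,z;k,\tau)\,d\lambda=0 \tag{6}
$$

for all $\psi\in C_c^\infty(0,W)$ and $z\in\mathcal S$.

Let $\lambda_n$ be the image of $1\{\tau>2n/W\}\lambda$ under $(k,\tau)\mapsto(y,n,k)$, with $y=2n/\tau$. Disintegrate the finite measure $\sum_nn^{-2}\lambda_n$ over the $y$-marginal of its total variation. This yields finite complex measures $\lambda^y$ on pairs $(n,k)$. By (6), for almost every $y$,

$$
\int n^2(-1)^nJ_k(2in)\prod_{t=0}^2G_k(n\xi_t)\,d\lambda^y(n,k)=0,\qquad \xi_t=\frac2y\,\omega_t(iy,z). \tag{7}
$$

The integrand is bounded by $Cn^2e^{-2\gamma^*n/W}$. Using a countable dense set of $z$ and continuity, we can choose one null set of $y$ outside which (7) holds for all $z\in\mathcal S$.

**Step 3. Isolate the slowest decay.** Fix such a $y$. For each large real $L$, the equation $\xi_0-\xi_1-\xi_2=L$ has a solution $z=yL/4+O(1)$ in $\mathcal S$. The real parts of $\xi_0,-\xi_1,-\xi_2$ are then $L/2,L/4,L/4$ up to $O(1)$, and they sum to $L$.

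Divide (7) by $\pi^3\xi_0\xi_1\xi_2$. By (3), the integrand for $n\ge2$ is $O(n^5e^{-n\gamma^*L})$, which is $O(e^{-2\gamma^*L})$ uniformly in $n$. By (4) and evenness, the integrand for $n=1$ is

$$
-J_k(2i)\rho_0^3\,e^{-\gamma_0(k)L}+O(e^{-(\gamma^*+\delta)L}),
$$

uniformly in $k\le k^*$. Consequently

$$
F(L)=\int_{\{n=1,\ k\in I\}}J_k(2i)\rho_0^3\,e^{(\gamma^*+\delta-\gamma_0(k))L}\,d\lambda^y
$$

is bounded on the positive real axis.

We now use the classical argument that relates the decay of a Laplace transform to its support. The function $F$ is entire, has exponential type, and is bounded on $\operatorname{Re}L\le0$. The Phragmén–Lindelöf principle in the other two quadrants makes it bounded everywhere, so it is constant. It tends to zero as $L\to-\infty$, so $F\equiv0$.

Since $\gamma_0$ is injective and $J_k(2i)\rho_0^3>0$, Fourier uniqueness shows that $\lambda^y$ vanishes on $\{n=1,\ k\in I\}$. Therefore $\lambda$ vanishes on $I\times(2/W,\infty)$.

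**Step 4. Recover $m$ and $v$.** For each Borel set $B\subset I\times(2/W,\infty)$ and each real $s$, we have shown that

$$
\int_{\{(k,\tau)\in B\}}e^{ims-vp/2}\,d\Delta=0
$$

for all large $p$. Analyticity and continuity extend this to $\operatorname{Re}p\ge0$. Fourier uniqueness in $(m,v)$ then shows that $\Delta$ vanishes on $\{k\in I,\ \tau>2/W\}$. Letting $W\to\infty$ gives the contradiction. ∎

## Appendix C: Proof of Lemma 3

We use types with $k\in\{\epsilon,2\epsilon,\dots,5\epsilon\}$ and $\tau=1/M$ for $M=1,2,\dots$. The small number $\epsilon>0$ is chosen in Step 2. Let

$$
D=\{(s,p)\in\mathbb C^2:\ |s|<1/10,\ \operatorname{Re}p>-1/10\}.
$$

Let $\mathcal R$ be the ring of holomorphic functions on $D$ bounded by $\exp(C\sqrt{1+|p|})$ for some $C$. It is an integral domain. An *array* is a family $K=(K_{k,M})$ in $\mathcal R$ for which $\sum_{k,M}|K_{k,M}|$ obeys such a bound. For a function $F$ on $D$, write $F^{[N]}(s,p)=F(s/N,p/N^2)$.

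**Step 1. Describe the residues.** For $(s,p)\in D$ set

$$
\xi_\pm=\tfrac12\Big(s-2i\pm\sqrt{12+2p-s^2+4is}\Big).
$$

The triple $(2i,\xi_+,\xi_-)$ has sum $s$ and sum of squares $p$. The radicand has real part above 11. Hence $\xi_+$ and $\xi_-$ are holomorphic and distinct, and $|\operatorname{Re}\xi_\pm|\ge\max\{3/2,|\xi_\pm|/3\}$. For $n\ge1$ define

$$
A_n(k;s,p)=\frac{(-1)^nJ_k(2in)\,G_k(n\xi_+)\,G_k(n\xi_-)}{\tanh^3k},
$$

$$
\mathbf a_n(k)=\Big(\frac{A_n(k;s,p)+A_n(k;-s,p)}2,\ \frac{A_n(k;s,p)-A_n(k;-s,p)}{2s}\Big)^{\!\top}.
$$

The function $J_k(\omega)/\tanh k$ extends holomorphically to complex $k$ near 0, where it is bounded by $Ce^{|k||\omega|}$. It follows that $A_n$ and $\mathbf a_n$ are holomorphic and bounded by $Ce^{-n}$, uniformly on $D$ and for small complex $k$. For the second entry of $\mathbf a_n$ this uses the Schwarz lemma.

**Step 2. Show that the first residue dominates.** The Taylor series of $\tanh$ gives $2\sum c_j^{-4}=1/3$ and $2\sum c_j^{-6}=2/15$. Expanding $J_k$, we find that

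$$
\log\frac{J_k(\omega)}{\tanh k}=\kappa(k)\,\omega^2-\frac{k^4\omega^4}{120}+O(k^6)
$$

locally uniformly in $\omega$, for some $\kappa(k)=O(k^2)$. The quartic coefficient is $(2/15-1/3)/24$.

At $p=0$ the squares of $2i,\xi_+,\xi_-$ sum to zero. Their product is $-8i+O(s)$, so by Newton's identities their fourth powers sum to $-32is+O(s^2)$. Therefore, at $(s,p)=(0,0)$,

$$
\mathbf a_n(k)=\Big(a_n,\ a_n'+\frac{4i}{15}k^4n^4a_n\Big)^{\!\top}+O(|k|^6e^{-n}).
$$

The remainder is uniform in $n$ by Cauchy's estimates. Here $a_n'=\partial_sA_n(0;0,0)=O(e^{-n})$. Since $\xi_\pm=-i\pm\sqrt3$ at the origin,

$$
a_n=A_n(0;0,0)=\frac{(-1)^n\,8\pi^2n^2}{\cosh(n\pi\sqrt3)-(-1)^n}.
$$

Let $\mathbf A_n$ be the $2\times2$ matrix function on $D$ with columns $\mathbf a_n(\epsilon)$ and $[\mathbf a_n(2\epsilon)-\mathbf a_n(\epsilon)]/(4i\epsilon^4)$. Then

$$
\mathbf A_n(0,0)=\mathbf T_n+O(\epsilon^2e^{-n}),\qquad \mathbf T_n=\begin{pmatrix}a_n&0\\a_n'&n^4a_n\end{pmatrix}.
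$$

Because $e^{\pi\sqrt3}>200$,

$$
\sum_{n\ge2}n^4\Big|\frac{a_n}{a_1}\Big|\le1.02\sum_{n\ge2}\frac{n^6}{200^{\,n-1}}<0.35 .
$$

The matrices $\mathbf T_1^{-1}\mathbf T_n$ are lower triangular. Their diagonal entries are $a_n/a_1$ and $n^4a_n/a_1$, and their off-diagonal entries are absolutely summable. Give $\mathbb C^2$ the norm $|z_1|+\epsilon'|z_2|$, with $\epsilon'>0$ so small that $\sum_{n\ge2}\|\mathbf T_1^{-1}\mathbf T_n\|<0.4$.

Now fix $\epsilon$ so small that the bounds of Step 1 hold for $|k|\le5\epsilon$, the matrix $\mathbf A_1(0,0)$ is invertible, and $\sum_{n\ge2}\|\mathbf A_1(0,0)^{-1}\mathbf A_n(0,0)\|<1/2$. Multiply every $\mathbf a_n$ and $\mathbf A_n$ on the left by the constant matrix $\mathbf A_1(0,0)^{-1}$, keeping the same names. Then

$$
\mathbf A_1(0,0)=\mathrm{Id},\qquad \sum_{n\ge2}\|\mathbf A_n(0,0)\|<\tfrac12. \tag{8}
$$

**Step 3. Cancel all residues.** Fix $k_\circ\in\{3\epsilon,4\epsilon,5\epsilon\}$. We construct a scalar function $X_0$ and $\mathbb C^2$-valued functions $X_1,X_2,\dots$ such that

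$$
\sum_{n\mid N}\mathbf A_n^{[N]}X_{N/n}+X_0\,\mathbf a_N(k_\circ)^{[N]}=0\qquad(N\ge1). \tag{9}
$$

Let $d=\det\mathbf A_1$, $\mathbf B_n=\operatorname{adj}(\mathbf A_1)\mathbf A_n$ and $\mathbf b_n=\operatorname{adj}(\mathbf A_1)\mathbf a_n(k_\circ)$. Put $X_0=\prod_{M\ge1}d^{[M]}$ and

$$
X_N=\sum(-1)^{l+1}\Big(\prod_{M\notin\{N_0,\dots,N_l\}}d^{[M]}\Big)\mathbf B_{N_l/N_{l-1}}^{[N_l]}\cdots\mathbf B_{N_1/N_0}^{[N_1]}\,\mathbf b_{N_0}^{[N_0]}.
$$

The sum is over all $l\ge0$ and all chains $N_0<\dots<N_l=N$ of positive integers in which each divides the next.

To check (9), multiply $X_N$ by $\mathbf A_1^{[N]}$. This removes the leftmost adjugate and restores the factor $d^{[N]}$. The chain with $l=0$ gives $-X_0\mathbf a_N(k_\circ)^{[N]}$. The chains with $N_{l-1}=N/n$ give $-\mathbf A_n^{[N]}X_{N/n}$.

We next check convergence and growth. A bounded holomorphic function $F$ on $D$ that is even in $s$ satisfies

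$$
|F(s,p)-F(0,0)|\le C\sup|F|\,(|s|^2+|p|).
$$

Set $q_M=1+C(1+|p|)/M^2$ and $w_n=\|\mathbf A_n(0,0)\|+e^{-n}$. Then

$$
|d^{[M]}-1|\le q_M-1,\qquad \|\mathbf B_n^{[M]}\|\le w_nq_M,\qquad \|\mathbf b_M^{[M]}\|\le Ce^{-M}.
$$

The infinite products therefore converge locally uniformly, and $X_0(0,0)=1$. By (8) we have $\sum_{n\ge2}w_n<3/4$. Each index $M$ contributes at most one factor $q_M$ to a chain, so

$$
|X_0|+\sum_{N\ge1}\|X_N\|\le C\Big(\prod_Mq_M\Big)\sum_{l\ge0}(3/4)^l\le\exp\big(C\sqrt{1+|p|}\big).
$$

The last step uses $\prod_M(1+b^2/M^2)=\sinh(\pi b)/(\pi b)$.

Define

$$
Y_{k_\circ,1}=X_0,\qquad Y_{2\epsilon,M}=\frac{(X_M)_2}{4i\epsilon^4},\qquad Y_{\epsilon,M}=(X_M)_1-Y_{2\epsilon,M},
$$

with all other entries zero. Then $K_{k,M}=Y_{k,M}/\tanh^3k$ is an array. The two rows of (9) imply, for both signs and every $N\ge1$,

$$
\sum_k\sum_{n\mid N}Y_{k,N/n}(s,p)\,A_n(k;\pm s/N,p/N^2)=0. \tag{10}
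$$

**Step 4. Deduce that products of three factors cancel.** Fix real $s\in(0,1/10)$ and $p>s^2/3$. Put $r=(p-s^2/3)/6$ and $\omega_t(z)=s/3+\zeta^tz+\zeta^{-t}r/z$ for $t=0,1,2$. Consider

$$
\Psi(z)=\sum_{k,M}K_{k,M}(s,p)\prod_{t=0}^2G_k(\omega_t(z)/M).
$$

On a compact subset of $\mathbb C\setminus\{0\}$, the products are holomorphic and uniformly bounded for all large $M$. So $\Psi$ is meromorphic, and it can have a pole only where some $\omega_t=\pm2iN$ with $N\ge1$.

At such a point the other two frequencies are $\pm N\xi_+$ and $\pm N\xi_-$, evaluated at $(\pm s/N,p/N^2)$. They are distinct and lie off the imaginary axis. Their difference is a nonzero constant times $z\omega_t'(z)$, so the pole is at most simple. Only terms with $M\mid N$ contribute to it. By Lemma 1 its residue is a multiple of the left side of (10). Hence $\Psi$ is holomorphic on $\mathbb C\setminus\{0\}$.

By (3), $|G_k(\omega/M)|\le C|\omega|/|\operatorname{Re}\omega|$ for our five values of $k$ and all $M$. For large $R$ this gives

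$$
|\Psi(Re^{i\vartheta})|\le C\prod_{t=0}^2\Big|\cos\Big(\vartheta+\frac{2\pi t}3\Big)+\frac{s}{3(R+r/R)}\Big|^{-1}.
$$

The six zeros of the three factors are simple and stay separated as $R\to\infty$. So $\int|\Psi(Re^{i\vartheta})|^{1/2}d\vartheta$ stays bounded. By (3) and dominated convergence of the series, $\Psi(Re^{i\vartheta})\to0$ for all but six angles. Uniform integrability then gives $\int|\Psi(Re^{i\vartheta})|^{1/4}d\vartheta\to0$.

The same limit holds as $R\to0$, because $\Psi(r/z)=\Psi(z)$. Circular means of the subharmonic function $|\Psi|^{1/4}$ are convex in $\log R$, so $\Psi\equiv0$.

The circle $|z|^2=r$ parametrizes all real triples with sum $s$ and sum of squares $p$. Including $p=s^2/3$ by continuity, we have proved the case $n=3$ of

$$
\sum_{k,M}K_{k,M}\Big(\sum_t\omega_t,\sum_t\omega_t^2\Big)\prod_{t=1}^nG_k(\omega_t/M)=0\qquad\Big(\omega\in\mathbb R^n,\ 0<\sum_t\omega_t<\tfrac1{10}\Big). \tag{11}
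$$

**Step 5. Cancel products of one and two factors.** For an array $K$ and $\omega_\pm=(s\pm\sqrt{2p-s^2})/2$, put

$$
\ell_1(K)=\sum K_{k,M}G_k(s/M),\qquad \ell_2(K)=\sum K_{k,M}G_k(\omega_+/M)G_k(\omega_-/M).
$$

On $D$ every argument of $G_k$ here lies in $\{|\operatorname{Im}\omega|\le1+|\operatorname{Re}\omega|\}$, where $G_k$ is holomorphic and bounded. The second sum is symmetric in $\omega_\pm$, so it has no branch point. Thus $\ell_1$ and $\ell_2$ are $\mathcal R$-linear maps into $\mathcal R$.

Step 3 supplied three arrays, one for each $k_\circ$. Two homogeneous linear equations in three unknowns over an integral domain have a nonzero solution. So some nontrivial $\mathcal R$-linear combination $K$ of these arrays satisfies $\ell_1(K)=\ell_2(K)=0$.

This $K$ is nonzero, since each entry $(k_\circ,1)$ is nonzero in exactly one of the three arrays. It satisfies (11) for $n=1,2,3$.

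**Step 6. Turn the array into a measure.** Choose a nonzero $\chi\in C_c^\infty(0,1/10)$. For real $s$ and $\operatorname{Re}p\ge0$ set

$$
F_{k,M}(s,p)=\chi(s)\,e^{-(1+p)^{2/3}}K_{k,M}(s,p).
$$

These functions are not all zero, by the identity theorem. We have $\operatorname{Re}(1+p)^{2/3}\ge|1+p|^{2/3}/2$. By the growth bound and Cauchy's estimates, the functions and each of their derivatives, summed in absolute value over $(k,M)$, decay faster than any power of $|p|$.

Fourier inversion over real $s$ and imaginary $p$ therefore gives functions $f_{k,M}$ with $\sum\|f_{k,M}\|_{L^1(\mathbb R^2)}<\infty$ and

$$
F_{k,M}(s,p)=\iint e^{ims-vp/2}f_{k,M}(m,v)\,dm\,dv .
$$

Moving the inversion contour in $p$ to the right shows that $f_{k,M}=0$ for $v<0$. The displayed identity then extends to $\operatorname{Re}p\ge0$, since both sides are bounded holomorphic functions of $p$ with the same boundary values.

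Let $\Delta$ have density $f_{k,M}$ in $(m,v)$ at $(k,\tau)=(k,1/M)$. It is finite and nonzero. Equation (11) gives the cases $n=1,2,3$ of the lemma, and $\chi(0)=0$ gives the case $n=0$. ∎

## Appendix D: Proof of Theorem 2

Put $V=\eta^2/4$ and $H_{k,V}(t)=E\,h_k(t+\sqrt VZ)$. This function is odd and real analytic. It has positive derivative and range $(-\tanh k,\tanh k)$. Since $e^{2t}[\tanh k-h_k(t)]$ is bounded on $\mathbb R$, dominated convergence gives

$$
\tanh k-H_{k,V}(t)\sim2k\operatorname{sech}^2(k)\,e^{2V-2t}\qquad(t\to\infty). \tag{12}
$$

Let $b=\beta_1/2$, and let $a$ and $c$ be the values of $(\beta_0+\beta_2\mathrm{LPR})/2$ at the two priors. This is an invertible linear change of $\beta$. Let $l_1,\dots,l_4$ be the values of LLR at the first prior and $l_5,l_6$ those at the second. The data consist of

$$
\Gamma(a,b,k,V)=\big(H_{k,V}(a+bl_j)\big)_{j=1}^4\qquad\text{and}\qquad H_{k,V}(c+bl_j),\quad j=5,6.
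$$

**Step 1. The first prior leaves countably many candidates.** The map $\Gamma$ is analytic for $V>0$ and continuously differentiable up to $V=0$. At $V=0$ and $b\ne0$, divide row $j$ of its Jacobian by $h_k'(t_j)$, where $t_j=a+bl_j$. After invertible column operations, the columns are the values at the $t_j$ of

$$
1,\qquad t,\qquad \sinh2t,\qquad h_k''(t)/h_k'(t).
$$

The last function is bounded and nonconstant, so these four analytic functions are linearly independent. Their Wronskian is thus nonzero at some $a$. At that $a$, Taylor expansion shows that the Jacobian is nonsingular for small $b\ne0$. By continuity it is also nonsingular for small $V>0$.

The critical points of $\Gamma$ therefore form a null set, and preimages of null sets are null. The critical values are null by Sard's theorem, and so is the image of the three-dimensional boundary $V=0$. Hence, for almost every $(a,b,k,V)$, we have $b\ne0$ and the fibre of $\Gamma$ through that point consists of regular interior points. These are isolated, so the fibre is countable.

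**Step 2. The second prior eliminates them.** Fix such a point, and let $(a',b',k',V')$ be a different point of its fibre. Then $b'\ne0$, because the four values of $\Gamma$ are distinct. Define $\psi=H_{k',V'}^{-1}\circ H_{k,V}$ on the open interval where this makes sense. Order $l_5,l_6$ so that $q=b(l_6-l_5)>0$, and put $q'=b'(l_6-l_5)\ne0$.

If the alternative also matches the data at the second prior for some $c'$, then

$$
\psi(t+q)-\psi(t)=q' \tag{13}
$$

at $t=c+bl_5$. Suppose this happens for uncountably many $c$. By analyticity, (13) then holds wherever both terms are defined. There are three cases.

- If $k<k'$, then $\psi$ is bounded on $\mathbb R$, which contradicts (13).
- If $k>k'$, then $\psi$ tends to infinity at the finite right endpoint of its domain, which also contradicts (13).
- If $k=k'$, then (12) gives $\psi(t)-t\to V'-V$ as $t\to\infty$. So $q'=q$, and $\psi(t)-t$ is periodic. It is therefore constant, and equal to $\psi(0)=0$. Hence $V'=V$, $b'=b$ and $a'=a$, although the two points were different.

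Each of the countably many alternatives thus survives for only countably many $c$. When $(a',b',k',V')=(a,b,k,V)$, monotonicity forces $c'=c$.

The set of unidentified parameters is the projection of a countable union of compact sets, so it is measurable. By Fubini's theorem it is null. ∎

## References

Allman, E., C. Matias and J. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

El-Gamal, M. and D. Grether (1995). Are people Bayesian? Uncovering behavioral strategies. *Journal of the American Statistical Association* 90.

El-Gamal, M. and D. Grether (1999). Changing decision rules: Uncovering behavioral strategies using estimation/classification (EC). In *Beliefs, Interactions and Preferences in Decision Making*. Kluwer.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10.

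Fox, J., K. Kim, S. Ryan and P. Bajari (2012). The random coefficients logit model is identified. *Journal of Econometrics* 166.

Gaillac, C. and E. Gautier (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.

Gautier, E. and Y. Kitamura (2013). Nonparametric estimation in random coefficients binary choice models. *Econometrica* 81.

Ichimura, H. and T. S. Thompson (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *Journal of Econometrics* 86.

Mu, T., P. Rawat, J. Rust, C. Zhang and Q. Zhong (2025). Who is more Bayesian: Humans or ChatGPT? arXiv:2504.10636.

Teicher, H. (1960). On the mixture of distributions. *Annals of Mathematical Statistics* 31.

Vandermeulen, R. and C. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47.

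Vlačić, V. and H. Bölcskei (2021). Affine symmetries and neural network identifiability. *Advances in Mathematics* 376.

Wei, Y. and X. Nguyen (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Annals of Statistics* 50.
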